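# Flocking or universal dynamics: a dichotomy for predator–swarm systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order systems of agents with several types, interacting through kernels that depend on pairwise distances, are standard models of collective motion. With one type they are gradient flows. We ask what they can do once a single agent of a second type, a predator, is added, and we prove a dichotomy in terms of the two cross kernels. If the prey ignore the predator, or if the cross kernels satisfy $\phi_{21}=\theta\phi_{12}$ with $\theta\ge-1$, then every cohesive swarm flocks, in time average. For every other smooth decaying pair the system is universal. For each fixed number $N\ge 8d^2$ of prey in $\mathbb R^d$, every orientation-preserving embedding of a ball is approximated, with any number of derivatives, by a return map of the shape of the group. Only the prey–prey kernel is varied, and the ball has the full dimension of a cross-section. In particular, hyperbolic chaotic attractors occur for open sets of kernels.

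## 1 Introduction

Models in which agents respond to their mutual distances are used for animal groups, opinions and particle mixtures. Lu, Maggioni and Tang (2019) showed how to learn the kernels of such a model when the agents have several types. They point out that each type descends an energy of its own, and they state the expectation that trajectories approach steady configurations of distances. In their predator–swarm experiment the group ends in a flock, which the learned kernels predict far beyond the training interval.

We study that model, with $N$ prey $x_1,\dots,x_N$ and one predator $z$ in $\mathbb R^d$, $d\ge2$:
$$
\begin{aligned}
\dot x_i&=\frac1N\sum_{j}\phi_{11}(\|x_j-x_i\|)(x_j-x_i)+\phi_{12}(\|z-x_i\|)(z-x_i),\\
\dot z&=\frac1N\sum_j\phi_{21}(\|x_j-z\|)(x_j-z).
\end{aligned}\tag{1.1}
$$
All forces among the prey are reciprocal, so the gradient structure is broken by one agent only. Our question is:

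**(Q)** Given the cross kernels $\phi_{12},\phi_{21}$ and the number of prey, which long-time behaviours are possible?

### 1.1 Contribution and main results

Theorem 3 answers (Q) for all smooth decaying cross kernels and all $N\ge8d^2$.

(i) We identify exactly the pairs of cross kernels that exclude periodic changes of shape. Besides the reciprocal pairs, they include a predator that pursues the swarm by the law with which the swarm flees, provided it is not faster.

(ii) For every other pair, the return maps obtained by varying $\phi_{11}$ are dense among all orientation-preserving embeddings. The number of agents does not grow with the target or the accuracy, and no dimension is lost. In the plane, one function of one variable produces a dense set of maps of $2N-2$ variables.

(iii) In case (ii), every structurally stable diffeomorphism of a closed manifold, of up to about half that dimension, occurs on an attractor. The attractor survives $C^1$-small changes of all three kernels (Corollary 4).

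The main difficulty is that a change of $\phi_{11}$ is never local in phase space. It acts on a whole hypersurface on which one distance is constant, and a periodic orbit crosses that hypersurface more than once. We show that one thin hypersurface only translates nearby trajectories, whereas two produce a nonlinear map where they intersect. Such intersections can be placed one at a time.

### 1.2 Discussion and future work

The kernels in (ii) can be taken arbitrarily close to one fixed kernel in the supremum norm, and hence in the weighted $L^2$ norms used for learning. An error bound in these norms therefore cannot, by itself, restrict the kind of attractor that a learned system has.

The realized dynamics occupies a thin tube around a periodic orbit, and the derivatives of our kernels are not uniformly bounded. We make no claim about any particular prey–prey kernel in use. The bound $8d^2$ is not optimized, and it does not cover the nine prey of the experiment mentioned above. The smallest admissible $N$, and the classification for more types, remain open.

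### 1.3 Notation

An *edge* $e=\{i,j\}$ is a pair of prey, and $e\sim f$ means that two edges share exactly one prey. We write $w\otimes\lambda$ for the operator $\xi\mapsto\lambda(\xi)w$ and $P_V$ for the orthogonal projection onto $V$. The *compression* of an operator $J$ to $V$ is $P_VJ|_V$. Maps converge if they converge with all derivatives on compact sets. *Generic* means outside a proper algebraic subset.

### 1.4 Relevant background

Chen and Kolokolnikov (2014) studied (1.1) with power-law kernels. They computed a Hopf threshold in the continuum limit and observed chaos numerically. It is known that proportional cross kernels can restore a variational structure (Di Francesco and Fagioli, 2013; Ivlev et al., 2015), and the easy half of our theorem uses this idea. Gess and Nikolaev (2026) analyse bifurcations of a non-reciprocal aggregation–diffusion system, and Fruchart and Vitelli (2026) survey the physics. We know of no earlier universality theorem, or proof of a chaotic attractor, for (1.1).

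Realization of arbitrary dynamics within a restricted class goes back to Smale (1976); see also Poláčik (1995). Approximation by rescaled return maps follows Turaev (2015). For area-preserving maps of a disc it was obtained in steady Euler flows by Berger, Florio and Peralta-Salas (2022), and in a family of celestial models by Garrido and Martín (2026).

We borrow several techniques. Composing elementary maps of one linear form is an idea of Andersén and Lempert (1992), and Turaev uses Hénon-like maps similarly. Rifford and Ruggiero (2012) treat the perturbation of a return map as a control problem. Boulard et al. (2026) generate Lie brackets of pair interactions by switching them in time; our kernels do not depend on time. Stress matrices come from rigidity theory (Connelly, 1982).

### 1.5 Outline and organization

Section 2 states the dichotomy and reduces it to a flexibility condition on a periodic orbit. Section 3 constructs the kernel under that condition, and Section 4 verifies the condition. The technical proofs are in the Appendix.

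## 2 The dichotomy

Throughout, $\phi_{12},\phi_{21}\in C^\infty([0,\infty))$, and both satisfy $r\phi(r)\to0$ and $r\phi'(r)\to0$ as $r\to\infty$. This includes all smooth compactly supported kernels.

### 2.1 Dynamics of the shape

Put $y_i=x_i-z$. For $e=\{i,j\}$ let $\sigma_e=\frac12\|y_i-y_j\|^2$ and $b_e=\nabla\sigma_e\in\mathbb R^{dN}$. With $g(r^2/2)=-\phi_{11}(r)/N$, system (1.1) gives
$$
\dot y=F(y):=F_0(y)+\sum_e g(\sigma_e)\,b_e,\qquad
F_0(y)_i=-\phi_{12}(\|y_i\|)y_i-\frac1N\sum_j\phi_{21}(\|y_j\|)y_j. \tag{2.1}
$$
The *shape space* $\Sigma$ consists of the configurations $y$ whose points are nonzero and affinely span $\mathbb R^d$, modulo $SO(d)$. It is a manifold of dimension $n+1$, where
$$n=dN-\tfrac12d(d-1)-1.$$
The objects $F,b_e,\sigma_e$ descend to $\Sigma$, and we keep their names. Note that $d\sigma_e(b_f)=b_e\cdot b_f$.

**Definition 1.** The pair $(\phi_{12},\phi_{21})$ is *tame* if $\phi_{12}\equiv0$, or if $\phi_{21}=\theta\phi_{12}$ for a constant $\theta\ge-1$.

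**Definition 2.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. The system is *universal near* $\phi^*\in C_c^\infty(0,\infty)$ if the following holds. For every smooth orientation-preserving embedding $\Psi:\mathbb B\to\mathbb R^n$, every $k$ and every $\epsilon>0$, there are

- a kernel $\phi_{11}\in C_c^\infty(0,\infty)$ with $\|\phi_{11}-\phi^*\|_\infty<\epsilon$, and
- an embedding $\iota$ of an open ball containing $\mathbb B$ into $\Sigma$, transverse to the resulting flow,

such that the first return map $\mathcal P$ is defined on $\iota(\mathbb B)$ and $\|\iota^{-1}\mathcal P\iota-\Psi\|_{C^k(\mathbb B)}<\epsilon$.

### 2.2 Flocking and universality

**Theorem 3 (Dichotomy).**

(a) *Suppose the pair is tame. For every $N$ and every locally Lipschitz $\phi_{11}$, each solution with bounded mutual distances satisfies*
$$\frac1T\int_0^T\sum_i\|\dot x_i-\dot z\|^2\,dt\longrightarrow0\qquad(T\to\infty).$$
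*In particular, there is no nonconstant periodic orbit in $\Sigma$.*

(b) *Suppose the pair is not tame. For every $N\ge8d^2$, the system is universal near some $\phi^*\in C_c^\infty(0,\infty)$.*

*Proof.* Part (b) follows from Theorems 6 and 7 below. For (a), let $\Phi_{kk'}'(r)=r\phi_{kk'}(r)$ and
$$U=\frac1N\sum_{i<j}\Phi_{11}(\|y_i-y_j\|)+\sum_i\Phi_{12}(\|y_i\|).$$
This function is bounded along the solution. Let $\mathcal T=\{(c,\dots,c):c\in\mathbb R^d\}$.

If $\phi_{21}=\theta\phi_{12}$, then $\dot y=-(I+\theta P_{\mathcal T})\nabla U$. For $\theta\ge-1$ this matrix is positive semidefinite, so $\|\dot y\|^2\le-(1+|\theta|)\dot U$. Hence $\dot y\in L^2(0,\infty)$.

If $\phi_{12}\equiv0$, the prey follow the gradient flow of $U$, so $\dot x\in L^2(0,\infty)$. The bounded function $\frac1N\sum_j\Phi_{21}(\|y_j\|)$ has derivative $-\|\dot z\|^2+O(\|\dot x\|)$. Thus $\int_0^T\|\dot z\|^2=O(1+\sqrt T)$.

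Finally, along a periodic orbit in $\Sigma$ the function $\|\dot y\|$ is periodic, so it vanishes. ∎

When $\phi_{21}=\theta\phi_{12}$, the velocity of the predator is $-\theta$ times that of the centroid of the prey. The threshold $\theta=-1$ is thus the point at which the pursuer becomes faster than the swarm.

For linearly independent cross kernels, the proof of (b) uses only their restrictions to a half-line on which they are independent. It therefore covers the pair $\phi_{12}=-2r^{-2}$, $\phi_{21}=3.5r^{-3}$ of Lu, Maggioni and Tang, however it is truncated near $0$.

**Corollary 4.** *In case (b), let $\varphi$ be a diffeomorphism of a closed manifold $\mathcal M$ with $2\dim\mathcal M+2\le n$. For a suitable $\phi_{11}$, a return map has an attracting invariant copy of $\mathcal M$, on which it is as $C^1$-close to $\varphi$ as we wish. If $\varphi$ is structurally stable, for instance Anosov, the two maps are topologically conjugate, and they remain so under $C^1$-small changes of the three kernels.*

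*Proof.* Embed $\mathcal M$ in the interior of $\mathbb B$. In this range of dimensions any two embeddings in $\mathbb R^n$ are isotopic. By isotopy extension, $\varphi$ extends to an orientation-preserving diffeomorphism of $\mathbb R^n$ (Hirsch, 1976, Ch. 8). Compose it with a diffeomorphism that fixes $\mathcal M$ and strongly contracts the fibres of a tubular neighbourhood. The resulting map $\Psi$ has $\mathcal M$ as a normally hyperbolic attractor. Every $C^1$-close map has a $C^1$-close attracting invariant manifold (Hirsch, Pugh and Shub, 1977, Theorem 4.1). Apply Theorem 3(b). ∎

### 2.3 Realizability: a flexibility condition

Let $\gamma$ be a periodic orbit of minimal period $T$, contained in a chart of $\Sigma$, and let $M_t$ be the linearized flow along it. Put $E=\mathbb R^{n+1}/\mathbb R\dot\gamma(0)$, and let $L$ be the map induced on $E$ by $M_T$. Then $\det L=\det M_T>0$.

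Write $\dot\sigma_e(t)=\frac d{dt}\sigma_e(\gamma(t))$. Where these derivatives are nonzero, define at the point $\gamma(t)$
$$
\ell_e(t)=\frac{d\sigma_e\circ M_t}{\dot\sigma_e},\qquad
w_e(t)=\frac{M_t^{-1}b_e}{\dot\sigma_e},\qquad
\beta_{ef}=\ell_e(w_f)=\frac{b_e\cdot b_f}{\dot\sigma_e\dot\sigma_f}=\beta_{fe}.
$$
Since $\ell_e(\dot\gamma(0))=1$, for $e\sim f$ we may set
$$\lambda_{ef}=\ell_e-\ell_f\in E^*,\qquad w_{ef}=w_e+w_f\in E.$$
For the edges of a triangle, $2w_e=w_{ef}+w_{ef'}-w_{ff'}$. Hence the $w_{ef}$ and the $w_e$ have the same span in $E$.

**Definition 5 (Flexibility condition).** The orbit $\gamma$ is *flexible* if:

- **(F1)** $L-I$ is invertible.
- **(F2)** The sets $\sigma_e(\gamma)$ are pairwise disjoint subsets of $(0,\infty)$. Each $\sigma_e(\gamma(0))$ is a regular value of $\sigma_e\circ\gamma$. For $e\ne f$, the map $(\sigma_e,\sigma_f)$ is injective on $\gamma$.
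- **(F3)** At $t=0$, we have $\beta_{ef}\neq0$ and $\lambda_{ef}(w_{ef'})\ne0$ whenever $e\sim f$ and $e\sim f'$, including $f=f'$.
- **(F4)** At $t=0$, the $w_{ef}$ and $\dot w_{ef}$ span $E$, and the $\lambda_{ef}$ and $\dot\lambda_{ef}$ span $E^*$.

**Theorem 6.** *If the system with prey–prey kernel $\phi^*\in C_c^\infty(0,\infty)$ has a flexible orbit, then it is universal near $\phi^*$.*

**Theorem 7.** *If the pair is not tame and $N\ge8d^2$, then some $\phi^*\in C_c^\infty(0,\infty)$ yields a flexible orbit.*

## 3 Construction of the kernel

### 3.1 Walls and corners

Let $\gamma$ be flexible. Choose $t_*>0$ so that, for $t\in[0,t_*]$, (F3) holds and each $\sigma_e(\gamma(t))$ is a regular value. A *wall* on the edge $e$ at such a time $t$, with profile $h\in C_c^\infty(\mathbb R)$ and width $\delta$, is the addition to $g$ of
$$
\sigma\longmapsto\frac1{\dot\sigma_e(t)}\,h\!\left(\frac{\sigma-\sigma_e(\gamma(t))}{\delta\,\dot\sigma_e(t)}\right). \tag{3.1}
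$$
By (F2), for small $\delta$ this affects only the term $e$ of (2.1) near $\gamma$.

A *corner* is a pair of walls at the same time $t$ on edges $e\sim f$, with profiles $h_1,h_2$. Write a nearby solution as $\gamma+\delta M\xi$, and time as $t+\delta s$. As $\delta\to0$, the equation for $\xi$ becomes
$$
\frac{d\xi}{ds}=h_1(s+\ell_e\xi)\,w_e+h_2(s+\ell_f\xi)\,w_f. \tag{3.2}
$$
The orbit also crosses the wall (3.1) at the finitely many other times $t'$ with $\sigma_e(\gamma(t'))=\sigma_e(\gamma(t))$. If it meets no other wall there, the limit equation is (3.2) with a single term. Its coefficients are evaluated at $t'$, and its profile is $\kappa h(\kappa\,\cdot)$ with $\kappa=\dot\sigma_e(t')/\dot\sigma_e(t)$.

We require $\|h\|_\infty\le\eta_0$ for all profiles. The crossing speeds are bounded away from zero. So for small $\eta_0$, the arguments of the profiles increase at rate at least $1/2$ in all these equations. The *scattering map* $\xi(-\infty)\mapsto\xi(+\infty)$ is then a diffeomorphism. It commutes with translations along $\dot\gamma(0)$, which amount to shifts of $s$, so it acts on $E$.

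For a single wall, the substitution $u=s+\ell_e\xi$ shows that the scattering map is the translation by
$$
w_e\int\frac{h(u)}{1+\beta_{ee}h(u)}\,du. \tag{3.3}
$$
This vector is unchanged when the profile is shifted. The *corner map* $\Gamma$ is the scattering map of (3.2) minus the two vectors (3.3) of its walls.

**Lemma 8.** *The corner map with profiles $\eta h_1,\eta h_2$ is*
$$
\Gamma(\xi)=\xi-\eta^2\beta_{ef}\,\bar h(\lambda_{ef}\xi)\,w_{ef}+O(\eta^3),\qquad \bar h(v)=\int h_1(u)h_2(u-v)\,du,
$$
*uniformly in $\xi$, with all derivatives.*

*Proof.* The variables $u_1=s+\ell_e\xi$ and $u_2=s+\ell_f\xi$ satisfy a closed autonomous system. Hence the displacement is a smooth function of $\eta$ and $v=\lambda_{ef}\xi(-\infty)$, and $u_1-u_2=v+O(\eta)$ throughout. The coefficient of $w_e$ in the displacement is
$$\int\frac{\eta h_1(u_1)\,du_1}{1+\eta\beta_{ee}h_1(u_1)+\eta\beta_{ef}h_2(u_2)}.$$
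Subtracting the single-wall value leaves $-\eta^2\beta_{ef}\bar h(v)+O(\eta^3)$. The coefficient of $w_f$ gives the same expression, because $\beta_{fe}=\beta_{ef}$. For large $|v|$ the walls are crossed separately and $\Gamma(\xi)=\xi$, which gives the uniformity. ∎

### 3.2 Composing corners

A *word* is a composition $\Gamma_p\circ\dots\circ\Gamma_1$ of corner maps at times $0<t_1<\dots<t_p<t_*$.

**Proposition 9.** *For every word $G$, the map $L\circ G$ is a limit of first return maps, in affine coordinates on a cross-section, of systems obtained by adding walls with disjoint supports.*

**Proposition 10.** *For every sufficiently small $\eta_0>0$, each orientation-preserving embedding of a closed ball of $E$ into $E$ is a limit of words.*

*Proof of Theorem 6.* Identify $E$ with $\mathbb R^n$. Approximate $L^{-1}\Psi$ by a word and apply Proposition 9. By (3.1), the kernel changes by $O(\eta_0)$ in the supremum norm, and $\eta_0$ is as small as we wish. ∎

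## 4 Verification of the flexibility condition

We obtain the orbit from a Hopf bifurcation. Until the last step, each edge in (2.1) may have its own function $g_e$.

### 4.1 Adjusting the linearization

Let $\mathcal R_y=\{(\Omega y_i+c)_i:\Omega^\top=-\Omega,\ c\in\mathbb R^d\}$ and $Q_y=\mathcal R_y^\perp$. A complete framework on affinely spanning points is infinitesimally rigid, so the $b_e(y)$ span $Q_y$. We identify the tangent space of $\Sigma$ at $y$ with $Q_y\oplus\mathcal T$, by projecting along the rotations. Then $d\sigma_e(\xi)=b_e\cdot\xi$, and the $\mathcal T$-component of $F$ does not depend on the $g_e$.

Let $y$ be an equilibrium in $\Sigma$. Its linearization $J$ has blocks $J_{QQ}$, $J_{Q\mathcal T}:\mathcal T\to Q_y$, $J_{\mathcal TQ}$ and $J_{\mathcal{TT}}$. The following operations preserve the equilibrium and change only $J_{QQ}$.

- **(O1)** Adding $\kappa_e(\sigma-\sigma_e(y))$ to each $g_e$ adds $\sum\kappa_eb_eb_e^\top$ to $J$.
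- **(O2)** Let $\Theta$ be a symmetric $N\times N$ matrix with $\Theta\mathbf 1=0$ and $(\Theta\otimes I_d)y=0$. Adding the constants $-\Theta_{ij}$ to $g_{\{i,j\}}$ adds the linear field $\Theta\otimes I_d$ to $F$. This symmetric operator vanishes on $\mathcal R_y$, and its restriction to $Q_y$ is added to $J$.

Call $J+\mu J'$ a *Hopf family* if, at some $\mu_0$, its only eigenvalues on the imaginary axis are a simple pair $\pm i\omega\neq0$, crossing the axis with nonzero speed. The corresponding real invariant plane is the *critical plane*. This property is open in $(J,J')$, and the critical plane varies continuously.

Operations (O1) and (O2) do not give all symmetric operators on $Q_y$. The next two lemmas show that they can nevertheless freeze every direction of $Q_y$ outside a generic plane.

**Lemma 11.** *Let $S$ be symmetric. If the compression of $J+\mu J'$ to $\ker S$ is a Hopf family, then so is $J+\varepsilon^{-1}S+\mu J'$ for small $\varepsilon>0$. Its critical plane converges to that of the compression as $\varepsilon\to0$.*

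**Lemma 12.** *Let $N\ge8d^2$, and let $(y,q^1,q^2)\in(\mathbb R^{dN})^3$ be generic. Let $\mathcal A$ be the space of vectors $(B_0y_i+B_1q^1_i+B_2q_i^2+c)_i$, where the $B_j$ are $d\times d$ matrices and $c\in\mathbb R^d$. There are numbers $\kappa_e$ such that the compression of $\sum\kappa_eb_eb_e^\top$ to $\mathcal A$ has kernel $\mathcal R_y+\operatorname{span}(q^1,q^2)$.*

### 4.2 An oscillating configuration

This is the only place where we use that the pair is not tame.

**Lemma 13.** *There are constants $g_e$, an equilibrium $y^0$ and a plane $\Pi\subset Q_{y^0}$ with the following properties.*

- **(H1)** *$J_{Q\mathcal T}$ is injective, $J_{\mathcal TQ}$ is surjective, and $J_{\mathcal{TT}}$ is invertible.*
- **(H2)** *For some symmetric operators $S_0,S'$ on $\Pi$, adding $S_0+\mu S'$ to the compression of $J$ to $\Pi\oplus\mathcal T$ gives a Hopf family whose critical plane projects onto $\Pi$.*

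*Proof.* Let $\alpha(s)=s\phi_{12}(s)$ and $\chi(s)=s(\phi_{12}+\phi_{21})(s)$. There are two cases:

- (I) $\alpha$ and $\chi$ are linearly independent;
- (II) $\alpha\not\equiv0$ and $\chi=\tau\alpha$ with $\tau<0$.

*The configuration.* Let $\mathbf e_l$ be the standard basis of $\mathbb R^d$. Place three pairs of prey at $\pm s_j\mathbf e_1$, $j=1,2,3$, with radii $s_j>0$ chosen below. Place the other prey at distance $R$ from the origin, in fixed directions that sum to zero and span $\mathbb R^d$. Antipodal pairs will do, together with an equilateral triangle if $N$ is odd.

Each of the four groups sums to zero. Hence $F_0(y^0)=(-\phi_{12}(\|y^0_i\|)y^0_i)_i$ lies in $Q=Q_{y^0}$, and suitable constants $g_e$ give $F(y^0)=0$.

Let $A$ and $C$ be the block diagonal symmetric matrices formed from the Jacobians of $x\mapsto\phi_{12}(\|x\|)x$ and $x\mapsto(\phi_{12}+\phi_{21})(\|x\|)x$ at the points $y_i^0$. Then
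$$DF(y^0)=S-A-P_{\mathcal T}(C-A),$$
where $S$ is symmetric and vanishes on $\mathcal T$. Since $\sum y_i^0=0$, the rotations are orthogonal to $Q\oplus\mathcal T$. Therefore $J_{QQ}$ is symmetric, and
$$J_{Q\mathcal T}=-P_QA|_{\mathcal T},\qquad J_{\mathcal TQ}=-P_{\mathcal T}C|_Q,\qquad J_{\mathcal{TT}}=-P_{\mathcal T}C|_{\mathcal T}.$$

Let $Z\subset\mathbb R^N$ be the three-dimensional space of vectors that are constant on each group and sum to zero. Then $Z\otimes\mathbb R^d\subset Q$ for every $R$. As $R\to\infty$, the blocks of $A$ and $C$ on the far group tend to zero. On the pair $j$, the block of $A$ is $\operatorname{diag}(\alpha'(s_j),\alpha(s_j)/s_j,\dots,\alpha(s_j)/s_j)$, and likewise for $C$ with $\chi$.

In this limit, the three blocks above, compressed to $(Z\otimes\mathbb R^d)\oplus\mathcal T$, split according to the coordinate $l$. They are given by a column $a_l\in Z$, a row $c_l^\top$ with $c_l\in Z$, and a scalar $-\nu_l$. Here $-\sqrt N a_l$ and $-\sqrt N c_l$ are the projections on $Z$ of the vectors of $l$-th diagonal entries of the blocks of $A$ and $C$, and
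$$\nu_1=\frac2N\sum_j\chi'(s_j),\qquad \nu_l=\frac2N\sum_j\frac{\chi(s_j)}{s_j}\quad(l\ge2).$$
The projection on $Z$ is injective on group-constant vectors that vanish on the far group. In particular, $\nu_l\ne0$ implies $c_l\ne0$.

*The radii.* Fix $s_1,s_2$. In an interval where $\chi''\neq0$, at most three values of $s_3$ make some $\nu_l$ vanish, by strict convexity or concavity. Such intervals exist because $\chi$ is nonzero and tends to zero.

In case (I), $\alpha'$ and $\chi'$ are independent. Choose $s_1,s_2$ with $\alpha'(s_1)\chi'(s_2)\ne\alpha'(s_2)\chi'(s_1)$ and $\alpha'(s_1)\neq0$. Moving $s_1$ slightly, we also have $\alpha(s_1)\ne0$. Choose $s_3$ with all $\nu_l\ne0$. Then all $a_l,c_l,\nu_l$ are nonzero, and $a_1,c_1$ are independent.

In case (II), $\chi'$ takes both signs because $\chi(0)=\chi(\infty)=0$. By Sard's theorem there is $s_3$ with $\chi'(s_3)$ small and nonzero and $\chi''(s_3)\neq0$. Take $s_1=s_2$ with $\chi'(s_1)=-\chi'(s_3)/2$. Coincident prey are harmless here, since the $g_e$ are constant. Now $\nu_1=0$ and $a_1\cdot c_1=\|c_1\|^2/\tau<0$. After a small move of $s_3$, all $a_l,c_l,\nu_l$ are nonzero, and $a_1\cdot c_1<-\nu_1^2$.

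In both cases (H1) holds for large $R$.

*The plane.* We take $\Pi=\operatorname{span}(k_1,k_2)\otimes\mathbf e_1$ with $k_1,k_2\in Z$ orthonormal. The symmetric block on $\Pi$ can be prescribed freely through $S_0+\mu S'$. In the limit, the compression is the direct sum of a $3\times3$ matrix and the nonzero scalars $-\nu_l$, $l\ge2$.

In case (I), choose $k_1\perp a_1$ and $k_2\perp c_1$ with $\kappa=(k_1\cdot c_1)(k_2\cdot a_1)\neq0$. To do so, take the basis dual to $(c_1,a_1)$ in their span, add multiples of a normal vector in $Z$ to make it orthogonal, and normalize. In case (II), choose $k_1\parallel c_1$ and $k_2\perp c_1$. We prescribe the matrices
$$
\text{(I)}\ \begin{pmatrix}\mu&p&0\\p&\mu&k_2\cdot a_1\\k_1\cdot c_1&0&-\nu_1\end{pmatrix},\qquad
\text{(II)}\ \begin{pmatrix}\mu&p&k_1\cdot a_1\\p&-1&0\\k_1\cdot c_1&0&-\nu_1\end{pmatrix}.
$$
In (I) put $p=-\varepsilon^2\nu_1/\kappa$. The characteristic polynomial is
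$$(\lambda+\nu_1)\big((\lambda-\mu)^2-p^2\big)+\varepsilon^2\nu_1.$$
With $\lambda=\varepsilon\lambda'$ and $\mu=\varepsilon\mu'$, its quotient by $\varepsilon^2$ tends to $\nu_1((\lambda'-\mu')^2+1)$. The third root tends to $-\nu_1$. So (I) is a Hopf family for small $\varepsilon$.

In (II) with $p=0$, the block on the first and third coordinates has trace $\mu-\nu_1$. At $\mu=\nu_1$ its determinant is $-\nu_1^2-a_1\cdot c_1>0$. So (II) is a Hopf family for small $p\ne0$.

For the critical eigenvector $\zeta$, the third row shows that $(\zeta_1,\zeta_2)\ne0$. We have $(i\omega-\mu_0)\zeta_1=p\zeta_2$ in (I) and $(i\omega+1)\zeta_2=p\zeta_1$ in (II). Thus $\zeta_1/\zeta_2$ is not real, and the critical plane projects onto $\Pi$. By openness, (H2) holds for large $R$. ∎

### 4.3 Proof of Theorem 7

*Step 1: a generic equilibrium.* Since $J_{\mathcal{TT}}$ is invertible, every configuration near $y^0$ has a nearby translate $y$ at which the $\mathcal T$-component of $F$ vanishes. A small change of the constants $g_e$ cancels the $Q_y$-component. Then $y$ is an equilibrium in $\Sigma$, and (H1)–(H2) hold for every plane in $Q_y$ near the original one.

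We choose $y$, and then $\Pi=\operatorname{span}(q^1,q^2)\subset Q_y$, so that:

- **(G1)** the $\sigma_e(y)$ are distinct and positive, and $b_e\cdot b_f\ne0$ for $e\sim f$;
- **(G2)** the conclusion of Lemma 12 holds;
- **(G3)** the forms $\xi\mapsto b_e\cdot\xi$ are pairwise independent on $\Pi$;
- **(G4)** the vector $q=q^1$ lies outside the range of $J_{Q\mathcal T}$, all $b_e\cdot q$ are nonzero, and the vectors $\hat b_e=b_e/(b_e\cdot q)$ satisfy $(\hat b_e-\hat b_f)\cdot(\hat b_e+\hat b_{f'})\ne0$ for $f,f'\neq e$.

This is possible for the following reasons. Conditions (G1) and (G2) are generic, and they are unaffected by translating $y$ or by adding elements of $\mathcal R_y$ to $q^1,q^2$. The $b_e$ are pairwise independent, so (G3) is generic. The last expression in (G4) is rational in $q$, with a double pole along $b_e\cdot q=0$, so it is not identically zero.

*Step 2: freezing the other directions.* By (G3), the squares of the forms $b_e\cdot\xi$ span the quadratic forms on $\Pi$. Hence $S_0$ and $S'$ are compressions of operators of type (O1), and we add these to $J$.

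Let $S_1$ be the orthogonal projection onto $\mathcal A^\perp$. It is of type (O2), with $\Theta$ the projection orthogonal to $\mathbf 1$ and to the coordinates of $y,q^1,q^2$. Its kernel in $Q_y\oplus\mathcal T$ is $(\mathcal A\cap Q_y)\oplus\mathcal T$. On that space, the compression of the operator $S_2$ given by Lemma 12 has kernel $\Pi\oplus\mathcal T$.

Apply Lemma 11 to $S_2$ on that space, and then to $S_1$. We obtain a Hopf family on the whole tangent space, whose critical plane projects onto a plane of $Q_y$ as close to $\Pi$ as we wish. So (G3) holds on the critical plane, and this plane contains a vector $v$ whose component $v_Q\in Q_y$ satisfies (G4). From now on $J$ is the critical matrix, with right and left eigenvectors $\zeta,\zeta^*$ for $i\omega$, normalized by $\zeta^*(\zeta)=1$.

*Step 3: bifurcation.* The parameter $\mu$ multiplies an operator of type (O1), and the crossing speed is nonzero. So some edge $e$ has
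$$m:=\operatorname{Re}\big(\zeta^*(b_e)\,(b_e\cdot\zeta)\big)\ne0.$$
Cubic terms enter the first Lyapunov coefficient through a positive multiple of $\operatorname{Re}\zeta^*(D^3F(\zeta,\zeta,\bar\zeta))$. Adding $\kappa(\sigma-\sigma_e(y))^3$ to $g_e$ therefore changes it by a positive multiple of $\kappa m|b_e\cdot\zeta|^2$, and we can make it nonzero.

The Andronov–Hopf theorem (Kuznetsov, 2004, Chs. 3 and 5) now gives hyperbolic periodic orbits $\gamma_\varepsilon$ shrinking to $y$, at parameters tending to $\mu_0$, with periods tending to $2\pi/\omega$. After choosing the phase and scaling the amplitude $\varepsilon$, we have
$$\varepsilon^{-1}\dot\gamma_\varepsilon(t)\to e^{tJ}v,\qquad M_t\to e^{tJ},$$
with derivatives, on bounded time intervals. By (G1), the ranges $\sigma_e(\gamma_\varepsilon)$ are disjoint and positive for small $\varepsilon$. Near these ranges the $g_e$ are thus restrictions of a single $g\in C_c^\infty(0,\infty)$. This function defines $\phi^*$.

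*Step 4: flexibility.* Hyperbolicity gives (F1). After rescaling, $\sigma_e\circ\gamma_\varepsilon$ converges to a sinusoid whose slope at $0$ is $b_e\cdot v\neq0$. By (G3), any two of these sinusoids trace a nondegenerate ellipse. Regular values and embeddings of the circle are $C^1$-stable, so (F2) holds.

Next, with derivatives near $t=0$,
$$
\varepsilon w_e(t)\to\frac{e^{-tJ}b_e}{b_e\cdot e^{tJ}v},\qquad
\varepsilon\ell_e(t)\xi\to\bar\ell_e(t)\xi:=\frac{b_e\cdot e^{tJ}\xi}{b_e\cdot e^{tJ}v}.
$$
Hence (G1) and (G4) give (F3). Since rank is lower semicontinuous, it suffices to check (F4) for these limits. The limiting vectors and their derivatives span $Q_y+JQ_y$, which is the whole tangent space by (H1).

Suppose that $\xi$ is annihilated at $t=0$ by all $\bar\ell_e-\bar\ell_f$, $e\sim f$, and by their derivatives. The relation $\sim$ is connected, so $\bar\ell_e(0)\xi$ and $\dot{\bar\ell}_e(0)\xi$ do not depend on $e$. As $\bar\ell_e(t)v\equiv1$, we may subtract a multiple of $v$ and assume $b_e\cdot\xi=0$ for all $e$, that is, $\xi\in\mathcal T$.

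Then $(b_e\cdot J\xi)/(b_e\cdot v)$ does not depend on $e$, so $J_{Q\mathcal T}\xi$ is a multiple of $v_Q$. By (G4) and (H1), $\xi=0$. The common kernel is therefore $\mathbb Rv$, and the forms have rank $n$. This proves (F4). ∎

## 5 Appendix: proofs

### 5.1 Proof of Proposition 9

Corner maps depend continuously on their times, so we may move the $t_j$ slightly. Each $\sigma_e\circ\gamma$ is injective on $[0,t_*]$. Given the earlier corners, only finitely many choices of $t_j$ make a crossing time of its walls coincide with a crossing time of theirs, and we avoid these choices. By (F2), the two walls of the $j$-th corner are crossed simultaneously only at $t_j$. Thus every other crossing involves a single wall, and none occurs at time $0$. For small $\delta$ the walls have disjoint supports.

Write solutions as $\gamma(t)+\delta M_t\xi(t)$, and consider $\|\xi\|\le K$. The crossings are transversal, so the walls vanish outside windows $|t-t'|\le K'\delta$ around the crossing times $t'$, where $K'$ depends on $K$.

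Outside the windows, $\dot\xi=O(\delta)$ with all derivatives in $\xi$. In a window put $t=t'+\delta s$. The right side of the equation for $d\xi/ds$ is smooth in $(\delta,s,\xi)$ up to $\delta=0$, where it is the corner or single-wall equation. Choose $K$ larger than the limiting trajectories issuing from a given compact set. By smooth dependence on parameters, $\xi(0)\mapsto\xi(T)$ converges on that set to the composition of the scattering maps.

Identify $E$ with a hyperplane complementary to $\dot\gamma(0)$. As cross-section take $\gamma(0)+\delta\xi$, with $\xi$ in a large ball of $E$. Trajectories stay within $O(\delta)$ of the embedded curve $\gamma$, and no wall is met near $\gamma(0)$. So the first return occurs at time $T+O(\delta)$, and the correction in time converges to the projection along $\dot\gamma(0)$. The return map therefore converges to $L$ composed with the scattering maps on $E$.

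It remains to remove the translations. Replacing the profiles of a corner by $h_1(\cdot-\ell_ec)$ and $h_2(\cdot-\ell_fc)$ conjugates its scattering map by the translation by $c$. By (3.3), it changes no single-wall translation. So the scattering map at the $i$-th crossing can be made
$$\xi\longmapsto c_i+\Gamma^{(i)}(\xi-c_i)+\tau_i.$$
Here $\Gamma^{(i)}$ is the prescribed corner map, or the identity at a single wall. The $c_i$ are arbitrary, and the $\tau_i$ do not depend on them.

By (F1) there is $c$ with $L(c+\sum\tau_i)=c$. Take $c_i=c+\tau_1+\dots+\tau_{i-1}$. The limiting return map is then $c+\xi\mapsto c+LG(\xi)$. ∎

### 5.2 Proof of Proposition 10

For $t\in[0,t_*)$, let $\mathcal G_t$ be the set of maps that, for every $\varepsilon>0$, are limits of words with times in $(t,t+\varepsilon)$. This set is closed and contains the corner maps at time $t$. It is closed under composition: approximate the outer map first, and then approximate the inner map using earlier times. The same argument gives
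$$
G_j\in\mathcal G_0,\quad G_j'\in\mathcal G_{t_j},\quad t_j\downarrow0,\quad G_j'G_j\to G\quad\Longrightarrow\quad G\in\mathcal G_0. \tag{5.1}
$$

*Step 1: elementary flows.* Take $\eta=j^{-1/2}$ in Lemma 8. By convergence of Euler's scheme, $\Gamma^j$ tends to the time-one map of the field $-\beta_{ef}\bar h(\lambda_{ef}\xi)w_{ef}$. Recall that $\beta_{ef}\ne0$, and let $h_2$ be an approximate identity. It follows that $\mathcal G_t$ contains the flows, for all real times, of
$$h(\lambda_{ef}\xi)\,w_{ef},\qquad h\in C_c^\infty(\mathbb R). \tag{5.2}$$
Using cutoffs, the same holds for $h(u)=u$.

The linear maps that lie in $\mathcal G_t$ together with their inverses form a closed subgroup of $GL(E)$. Its Lie algebra $\mathfrak g_t$ contains every $w_{ef}(t)\otimes\lambda_{ef}(t)$.

*Step 2: brackets at a fixed time.* Fix one of these operators. By (F3) we can normalize it to $P=w_0\otimes\lambda_0$ with $\lambda_0(w_0)=1$. For $Y\in\mathfrak g_t$,
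$$[P,Y]=PY-YP,\qquad[P,[P,Y]]=PY+YP-2\lambda_0(Yw_0)P,$$
so $PY$ and $YP$ lie in $\mathfrak g_t$. Define
$$W_t=\{w:w\otimes\lambda_0\in\mathfrak g_t\},\qquad\Lambda_t=\{\lambda:w_0\otimes\lambda\in\mathfrak g_t\}.$$
The identity $[Y,w\otimes\lambda_0]P=(Yw-\lambda_0(Yw_0)w)\otimes\lambda_0$ shows that $YW_t\subset W_t$. By transposition, $\Lambda_tY\subset\Lambda_t$. Since $[w\otimes\lambda_0,w_0\otimes\lambda]=w\otimes\lambda-\lambda(w)P$, we have
$$W_t\otimes\Lambda_t\subset\mathfrak g_t. \tag{5.3}$$
If $w_{ef'}\in W_t$, then applying $w_{ef}\otimes\lambda_{ef}$ and using (F3) gives $w_{ef}\in W_t$. Since $\sim$ is connected, $W_t$ contains every $w_{ef}(t)$. In the same way, $\Lambda_t$ contains every $\lambda_{ef}(t)$.

*Step 3: derivatives in time.* Take combinations $w^1,w^2$ of the $w_{ef}(t)$ and $\lambda^1,\lambda^2$ of the $\lambda_{ef}(t)$, with constant coefficients, such that the matrix $(\lambda^i(w^j))$ is invertible at $t=0$. This is an open condition on the coefficients.

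It is also nonempty. For three edges $e,f_1,f_2$ at one prey, take $\lambda^i=\ell_e-\ell_{f_i}$ and $w^i=w_e-w_{f_i}$. The matrix is then the Gram matrix of the independent vectors $b_e/\dot\sigma_e-b_{f_i}/\dot\sigma_{f_i}$.

For small $t$, let $P_t$ be the projection onto $\operatorname{span}(w^1,w^2)$ along $\ker\lambda^1\cap\ker\lambda^2$. By (5.3), $\mathcal G_t$ contains the connected group $GL_2^+$ acting on the range of $P_t$ and fixing its kernel. In particular, it contains
$$D_t(\kappa)=I+(\kappa-1)P_t$$
for every $\kappa\ne0$, of either sign. Write $\dot P$ for the derivative at $0$. For $s\neq0$, as $t\downarrow0$,
$$
D_t(s/t)D_0(t/s)=I+(s/t-1)(P_t-P_0)D_0(t/s)\longrightarrow I+s\dot P(I-P_0),
$$
and likewise $D_t(t/s)D_0(s/t)\to I-s(I-P_0)\dot P$. By (5.1), both limits lie in $\mathcal G_0$.

Differentiating $P_t^2=P_t$ shows that $\dot P(I-P_0)$ and $(I-P_0)\dot P$ have square zero, and that their sum is $\dot P$. So the limits form one-parameter groups, and $\dot P\in\mathfrak g_0$. Consequently, at $t=0$,
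$$\dot w^1=\dot Pw^1+P_0\dot w^1\in W_0,\qquad\dot\lambda^1=\lambda^1\dot P+\dot\lambda^1P_0\in\Lambda_0.$$
The coefficients range over an open set, so every $\dot w_{ef}(0)$ lies in $W_0$ and every $\dot\lambda_{ef}(0)$ lies in $\Lambda_0$. By (F4) and (5.3), $\mathfrak g_0=\operatorname{End}(E)$. Thus $GL^+(E)\subset\mathcal G_0$.

*Step 4: all maps.* The group $GL^+(E)$ acts transitively on the pairs $(\lambda,w)$ with $\lambda(w)=1$. Conjugating (5.2), we find in $\mathcal G_0$ the flows of all fields $h(\lambda\xi)w$ with $h\in C_c^\infty(\mathbb R)$ and $\lambda(w)\neq0$. By the Lie–Trotter formula, it also contains the flows of their finite sums.

These sums are dense among smooth vector fields. Indeed, powers of linear forms span the polynomials, and for $\lambda\ne0$ the vectors with $\lambda(w)\ne0$ span $E$. So $\mathcal G_0$ contains the flows of all compactly supported fields. Approximating by fields that are piecewise constant in time, it also contains the time-one maps of compactly supported time-dependent fields. By the disc theorem (Hirsch, 1976, Ch. 8), every orientation-preserving embedding of a closed ball is the restriction of such a map. ∎

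### 5.3 Proof of Lemma 11

Split the space as $\ker S\oplus(\ker S)^\perp$, and multiply the second block row of $J+\varepsilon^{-1}S+\mu J'-\lambda I$ by $\varepsilon$. The result is polynomial in $(\varepsilon,\mu,\lambda)$. At $\varepsilon=0$ it is block triangular. Its diagonal blocks are the compression of $J+\mu J'-\lambda I$ and the invertible restriction of $S$.

Hence $\dim\ker S$ eigenvalues converge to those of the compression. By the implicit function theorem, the simple ones and their eigenvectors are analytic in $(\varepsilon,\mu)$ up to $\varepsilon=0$, so the transversal crossing persists. The remaining eigenvalues, multiplied by $\varepsilon$, converge to the nonzero eigenvalues of $S$. These limits are real, so the remaining eigenvalues stay off the imaginary axis. ∎

### 5.4 Proof of Lemma 12

Let $V$ be the space of quadratic forms
$$\psi(p)=u\cdot(B_0u+B_1u^1+B_2u^2),\qquad p=(u,u^1,u^2)\in\mathbb R^{3d}.$$
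Its dimension is $k=2d^2+d(d+1)/2$. Let $V_0=\operatorname{span}(u\cdot u^1,\,u\cdot u^2)$. A form lies in $V_0$ exactly when $B_0$ is skew and $B_1,B_2$ are scalar.

Put $p_i=(y_i,q^1_i,q^2_i)$. If $\xi\in\mathcal A$ is given by the matrices $B_j$, then $b_{\{i,N\}}\cdot\xi=\psi(p_i-p_N)$. It therefore suffices to find weights $\kappa_i$ for which the bilinear form
$$\mathcal B(\psi,\psi')=\sum_{i<N}\kappa_i\,(\psi\psi')(p_i-p_N)$$
on $V$ has kernel exactly $V_0$.

Let $V_1$ be the span of the products $\psi\psi'$ with $\psi\in V_0$ and $\psi'\in V$. Its dimension $l$ is at most $2k$, and $l+k-2\le3k-2\le8d^2-1\le N-1$. For generic points, evaluation at the first $l$ differences $p_i-p_N$ is an isomorphism on $V_1$.

Give weight $1$ to the next $k-2$ differences, and weight $0$ to the later ones. There is then a unique choice of the first $l$ weights for which the weighted sum of evaluations vanishes on $V_1$. With this choice $\mathcal B$ descends to $V/V_0$, and its determinant there is a rational function of the points. We must show that this function is not identically zero.

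Let $X$ be the common zero set of $V_0$, and suppose that $\psi\in V$ vanishes on $X$. Taking $u^1=u^2=0$ shows that $B_0$ is skew. Taking $u^j\perp u$ then shows that $B_j^\top u$ is parallel to $u$ for every $u$, so $B_j$ is scalar. Thus $\psi\in V_0$.

Consequently, there are $k-2$ points of $X$ whose evaluations form a basis of $(V/V_0)^*$. Place the differences of weight $1$ at these points. The first $l$ weights are then zero, and $\mathcal B$ is positive definite on $V/V_0$. ∎
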